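\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,enumitem}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\hcF}{\widehat{\mathcal{F}}}
\newcommand{\hf}{\hat f}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\CC}{\mathrm{CC}^{\sigma}}
\newcommand{\subopt}{\mathrm{SubOpt}}
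\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}

\title{A Short Proof of Corruption Robustness in Offline Reinforcement Learning with General Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit offline reinforcement learning (RL) with general function approximation when an adversary with total budget $\zeta$ tampers with $n$ episodes of length $H$. Ye, Yang, Gu and Zhang (2023) bound the suboptimality of their algorithm CR-PEVI by $\tilde\cO(H\sqrt{\CC\ln N/n}+\zeta\,\CC/n)$, where $N$ is a covering number and $\CC$ is a weighted coverage coefficient. They also show that $\CC\le 1/C$ on data that are well explored with constant $C$. We give a short proof of both statements for the same algorithm, with explicit constants. The only tools are Hoeffding's lemma and the inequalities of Markov and Jensen. The proof uses the optimality of the least-squares fit before any discretization, which removes the analysis of approximate minimizers, and it reduces the coverage bound to one scalar inequality. The original proof tacitly restricts how the weights may depend on the noise. We work under a weaker restriction, and show that the theorem is false if none is imposed.
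\end{abstract}

\section{Introduction}
Offline RL learns a policy from logged trajectories, so the learner cannot check a suspicious record by acting again. Two principles protect such a learner. Pessimism \citep{jin2021pessimism} keeps the policy away from actions about which the data say little. Uncertainty weighting \citep{he2022nearly,ye2023online} limits the influence that one corrupted record can have on a regression.

\citet{ye2023offline} combined these principles in the algorithm CR-PEVI. Their Theorem~1 says that, for general function classes, a cumulative corruption $\zeta$ costs only an additive term of order $\zeta/n$ times a coverage coefficient. Most of the proof goes into the confidence radius. It sets up a second regression problem with rounded targets and shows that the computed fit approximately solves it. It then imports a bound for approximate minimizers from the online setting \citep[Lemma~G.4]{ye2023online} and transfers the conclusion back to the original problem. A further argument, with separate cases for small and large $\zeta$, removes the weights from the coverage coefficient.

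In this paper, we prove the theorem without these constructions. We keep the outer plan of \citet{ye2023offline} (pessimism, confidence radius, coverage) and use none of their lemmas. Our contributions are the following.
\begin{itemize}[leftmargin=*]
\item We obtain the confidence radius by comparing the fit with the clean Bellman backup once, in the regression that the algorithm actually solves. This isolates the corruption and leaves an explicit polynomial in the noise. Only that polynomial is discretized. There is no second estimator and no approximate minimizer, and the radii need no recursion over steps.
\item We observe that the coverage coefficient is an average of $\varphi(t)=\min(t^2,\alpha t)$ evaluated at the bonus, where $\alpha$ is the weighting parameter. On well-explored data the largest uncertainty $U$ satisfies $\varphi(U)\le1/(nC)$, which covers all $\zeta$ at once. The facts needed about the weights come from one contraction inequality, in place of a limit argument.
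\item We make one correction to the statement. The weights are computed from the whole dataset, so under adaptive collection they can correlate with the noise. The original proof applies when they are predictable. Ours applies then, and also to arbitrary adaptive data if $N$ covers the uncertainty functions. With neither condition, both bounds are false (Proposition~\ref{pr:counter}). Even so, the rate for well-explored data is attained by unweighted regression (Proposition~\ref{pr:plain}).
\end{itemize}
The complete proof of the main theorem is in Appendices~\ref{s:main} and~\ref{s:aux}. It does not use Appendix~\ref{s:adaptive}.

\subsection{Related Work}
\noindent\textbf{Corruption-Robust Bandits and RL.}
\citet{lykouris2018} introduced cumulative corruption budgets for bandits. \citet{he2022nearly} proposed uncertainty weights for linear contextual bandits, and \citet{ye2023online} carried them over to general function classes. The way the weights cancel the corruption term in Lemma~\ref{lm:radius} comes from these two papers. The closest work is \citet{ye2023offline}, to whom the algorithm, the coverage notions and the theorem are due. \citet{ye2024model} reuse their weight iteration in a model-based algorithm. We know of no other proof of the theorem itself. In a different contamination model, \citet{zhang2022corruption} show that value iteration with a robust regression oracle needs no bonus under uniform coverage. Proposition~\ref{pr:plain} is in the same spirit.

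\smallskip
\noindent\textbf{Least Squares and Reweighting.}
The devices that we use are known in other settings. Keeping a negative quadratic term beside the noise is the offset method of \citet{liang2015offset}, applied to martingale noise by \citet{ziemann2022}; \citet{russo2013eluder} use a similar exponential bound. Our contraction inequality adapts the one that \citet[Lemma~3.2]{cohen2015lewis} prove for Lewis weights. The pessimism step is the argument of \citet{jin2021pessimism}, written as a telescoping sum. Adaptive designs are known to bias least squares, see \citet{lattimore2023} and \citet[Appendix~C]{chandak2026}, and our counterexample produces such a bias through the weights. \citet{di2024pnlsvi} keep their variance weights independent of the noise by splitting the sample.

\section{Preliminaries}
This section fixes the model, which follows \citet{ye2023offline}.

\smallskip
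\noindent\textbf{Notations.} We write $[n]=\{1,\dots,n\}$, $z=(x,a)$, $f(x)=\max_af(x,a)$ and $t_+=\max(0,t)$. Inequalities between vectors or functions hold pointwise, and $\alpha/0=\infty$. The covering number $N(\epsilon,\cS)$ is the least size of a subset of $\cS$ that comes within $\epsilon$ of every member of $\cS$ in $\|\cdot\|_\infty$. As usual, we assume measurability and that the algorithm's minima and maxima are attained.

\subsection{Episodic MDPs}
The clean Markov decision process (MDP) has states $\cX$, actions $\cA$, horizon $H$, and nonnegative rewards $r^h$ whose sum is at most $1$. Its Bellman operator is
\[
(\cT^hg)(z)=\E[r^h+g(x^{h+1})\mid z^h=z].
\]
We write $\E_\pi$ for the expectation over a clean trajectory of the policy $\pi$ started at $x^1=x$, and $V^1_\pi(x)=\E_\pi\sum_hr^h$. With $\pi_*$ an optimal policy, $\subopt(\pi,x)=V^1_{\pi_*}(x)-V^1_\pi(x)$.

\subsection{General Function Approximation}
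The learner has classes $\cF^1,\dots,\cF^H$ of functions $\cX\times\cA\to[0,1]$. Let $\cV^h$ be the class of value functions that the algorithm can form at step $h$. It is specified in \eqref{eq:V}, and $\cV^{H+1}=\{0\}$.

\begin{assumption}[Completeness]\label{as:complete}
$\cT^hg\in\cF^h$ for all $h\in[H]$ and $g\in\cV^{h+1}$.
\end{assumption}
This is weaker than Assumption~2.1 of \citet{ye2023offline}, which asks for realizability and for completeness over every $g:\cX\to[0,1]$. (Read literally, with $g\equiv1$, the latter would force all rewards to vanish.)

\subsection{Offline Data Collection Process}
The data are tuples $(z_i^h,r_i^h,x_i^{h+1})$ for $i\in[n]$ and $h\in[H]$. For each $h$ there is a filtration $(\cG_i^h)_{i=0}^n$ such that $z_i^h$ is $\cG^h_{i-1}$-measurable and $(r_i^h,x_i^{h+1})$ is $\cG^h_i$-measurable. Having seen $z_i^h$, the adversary chooses the conditional law of $(r_i^h,x_i^{h+1})$ given $\cG^h_{i-1}$. We write $(\cT_i^hg)(z_i^h)$ for the mean of $r_i^h+g(x_i^{h+1})$ under this law. Under it, $r_i^h$ lies in an interval of length one, such as $[0,1]$. Remark~\ref{rm:subg} covers sub-Gaussian noise.

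\begin{definition}[Cumulative Corruption]\label{df:corruption}
The corruption level is $\zeta=\sum_h\zeta^h$ if, almost surely, for all $h\in[H]$ and $g:\cX\to[0,1]$,
\[
\sum_{i=1}^n\big|(\cT_i^hg-\cT^hg)(z_i^h)\big|\le\zeta^h .
\]
\end{definition}

\section{Algorithm}
We now recall the two algorithms of \citet{ye2023offline}. We write $w_i$ for their $1/\sigma_i^2$.

\subsection{Uncertainty-Related Weights}
Fix $\alpha,\lambda>0$ and a step $h$, and omit the superscript $h$. For $w\in(0,1]^n$ and $\cS\subseteq\cF$, define the regularized norm, the uncertainty and the weight update by
\begin{gather*}
\rho_w(e)=\Big(\lambda+\sum_{i=1}^nw_i\,e(z_i)^2\Big)^{1/2},\qquad
D_{\cS,w}(z)=\sup_{f,f'\in\cS}\frac{|f(z)-f'(z)|}{\rho_w(f-f')},\\
\Phi(w)_i=\min\big(1,\ \alpha/D_{\cF,w}(z_i)\big).
\end{gather*}

\begin{algorithm}[ht]
\caption{Uncertainty Weight Iteration \citep{ye2023offline}}\label{alg:wi}
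\begin{algorithmic}[1]
\STATE Start from $w^{(0)}=(1,\dots,1)$ and compute $w^{(t)}=\Phi(w^{(t-1)})$ for $t=1,2,\dots$
\STATE Return $w^{(t)}$ at the first $t\ge1$ with $w^{(t-1)}\le2w^{(t)}$
\end{algorithmic}
\end{algorithm}

The output is nearly a fixed point of $\Phi$, as we prove in Appendix~\ref{ss:weights}.
\begin{lemma}\label{lm:weights}
Algorithm~\ref{alg:wi} stops, and its output satisfies $\Phi(w)\le w\le\sqrt2\,\Phi(w)$.
\end{lemma}

\subsection{Corruption-Robust Algorithm}
Algorithm~\ref{alg:pevi} runs pessimistic value iteration with these weights and with radii $\beta^h$.

\begin{algorithm}[ht]
\caption{CR-PEVI \citep{ye2023offline}}\label{alg:pevi}
\begin{algorithmic}[1]
\STATE Set $f_n^{H+1}=0$
\FOR{$h=H,\dots,1$}
\STATE Obtain $w^h$ from Algorithm~\ref{alg:wi}, run on $\cF^h$ and $z_1^h,\dots,z_n^h$
\STATE $\hf^h\in\argmin_{f\in\cF^h}\sum_iw_i^h\big(f(z_i^h)-r_i^h-f_n^{h+1}(x_i^{h+1})\big)^2$
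\STATE $\hcF^h=\{f\in\cF^h:\rho_{w^h}(f-\hf^h)\le\beta^h\}$ and $b^h=D_{\hcF^h,w^h}$
\STATE $f_n^h=(\hf^h-\beta^hb^h)_+$ and $\hat\pi^h(x)\in\argmax_af_n^h(x,a)$
\ENDFOR
\STATE Return $\hat\pi$
\end{algorithmic}
\end{algorithm}

As in \citet{ye2023offline}, $\cB^h$ is a fixed class of nonnegative functions that contains the bonus $b^h$, and $\cF^{H+1}=\cB^{H+1}=\{0\}$. The value function $x\mapsto f_n^h(x)$ thus lies in the $[0,1]$-valued class
\begin{equation}\label{eq:V}
\cV^h=\big\{x\mapsto\max_a\,(f-\beta^hb)_+(x,a):\ f\in\cF^h,\ b\in\cB^h\big\}.
\end{equation}

\section{Theoretical Analysis}
\subsection{Coverage Condition}
\citet{ye2023offline} divide the squared bonus at a test point $z$ by $\max(1,b^h(z)/\alpha)$. Since $t^2/\max(1,t/\alpha)=\min(t^2,\alpha t)$, their weighted coefficient is exactly the following.

\begin{definition}[Coverage Coefficient]
With $\varphi(t)=\min(t^2,\alpha t)$ and the initial state $x$ fixed,
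\[
\CC=n\max_{h\in[H]}\E_{\pi_*}\varphi\big(b^h(z^h)\big).
\]
\end{definition}

\begin{assumption}[Well-Explored Dataset]\label{as:explored}
There is $C>0$ such that, for all $h\in[H]$ and $f,f'\in\cF^h$,
\[
\frac1n\sum_{i=1}^n\big(f(z_i^h)-f'(z_i^h)\big)^2\ge C\|f-f'\|_\infty^2 .
\]
\end{assumption}

\subsection{Main Result}
Let $\zeta>0$, $\delta\in(0,1)$ and $c_\beta\ge10$. The parameters are
\begin{equation}\label{eq:tuning}
\lambda=\ln N,\qquad L=\ln(HN/\delta),\qquad\alpha=H\sqrt\lambda/\zeta,\qquad\beta^h=c_\beta\big(\alpha\zeta^h+\sqrt L\big),
\end{equation}
where $N\ge2$ is any number satisfying
\begin{equation}\label{eq:N}
N\ge\max_{h\in[H]}N\big(\tfrac\gamma n,\cF^h\big)N\big(\tfrac\gamma n,\cF^{h+1}\big)N\big(\tfrac\gamma n,\cB^{h+1}\big),\qquad
\gamma=\frac1{\max_h\beta^h\max(1,n\zeta^h)}.
\end{equation}
This is the tuning of \citet{ye2023offline}. The inner maximum with $1$ matters only when every $\zeta^h<1/n$, where it keeps the covering scale from diverging as $\zeta\to0$.

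\begin{assumption}[Admissible Weights]\label{as:weights}
For each $h\in[H]$, at least one of the following holds.
\begin{enumerate}[label=(\alph*),nosep]
\item The weights are predictable, that is, each $w_i^h$ is $\cG_{i-1}^h$-measurable.
\item The uncertainty function used in the last round of Algorithm~\ref{alg:wi} lies in a fixed class $\cU^h$ of nonnegative functions with $N(\gamma/n,\cU^h)\le N$.
\end{enumerate}
\end{assumption}

\begin{theorem}[Theorem~1 of \citealp{ye2023offline}]\label{th:main}
Run Algorithm~\ref{alg:pevi} with the parameters \eqref{eq:tuning}--\eqref{eq:N}, under Assumptions~\ref{as:complete} and~\ref{as:weights}. Let $\iota=4c_\beta\sqrt{1+\ln(H/\delta)/\ln N}$. With probability at least $1-\delta$, for every initial state $x$,
\[
\subopt(\hat\pi,x)\le\iota\bigg(H\sqrt{\frac{\CC\ln N}{n}}+\frac{\zeta\,\CC}{n}\bigg).
\]
On the same event, if the data satisfy Assumption~\ref{as:explored}, then
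\[
\subopt(\hat\pi,x)\le\iota\bigg(H\sqrt{\frac{\ln N}{nC}}+\frac{\zeta}{nC}\bigg).
\]
\end{theorem}

\begin{remark}
Assumption~\ref{as:weights} does not appear in the original statement, but the original proof relies on case (a). It invokes a martingale lemma from the online setting, where each weight is fixed before its noise is drawn. Case (a) holds for independent trajectories, because $z_1^h,\dots,z_n^h$ can then be included in $\cG_0^h$.

Case (b) allows any adaptive collector and adversary. Suppose that $\cB^h$ is understood to contain the bonuses for all samples, weights and radii. A large radius gives $\hcF^h=\cF^h$, so we may take $\cU^h=\cB^h$. Then (b) follows from \eqref{eq:N} for every $h\ge2$, and for $h=1$ it asks only that $N$ count $\cB^1$ as well.
\end{remark}

\noindent\textbf{Proof sketch.} The full proof is in Appendix~\ref{s:main}. Let $e^h=\hf^h-\cT^hf_n^{h+1}$ and $R=\rho_{w^h}(e^h)$. (1) If $R\le\beta^h$ at every step, a telescoping sum gives $\subopt\le2\sum_h\beta^h\E_{\pi_*}b^h$. (2) The only probabilistic estimate is
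\[
\sum_iw_i^h\,e^h(z_i^h)^2\le96L+4\zeta^h\max_iw_i^h|e^h(z_i^h)|.
\]
The weights make the maximum at most $\sqrt2\alpha R$, which yields $R\le\beta^h$. (3) Inverting $\varphi$ bounds $\E_{\pi_*}b^h$ in terms of $\CC$. The second bound then follows from the next lemma, proved in Appendix~\ref{ss:coverage}.

\begin{lemma}\label{lm:coverage}
Under Assumption~\ref{as:explored}, $\CC\le1/C$.
\end{lemma}

\noindent\textbf{Adaptive Data.} Assumption~\ref{as:weights} cannot simply be deleted, although the data model of \citet{ye2023offline} allows adaptive collectors.

\begin{proposition}\label{pr:counter}
Fix $c_\beta$ and $\delta$. There is a sequence of instances with $H=1$, $n\to\infty$ and adaptively collected data that satisfy Assumptions~\ref{as:complete} and~\ref{as:explored} and have
\[
\sqrt{\frac{\ln N}{nC}}+\frac{\zeta}{nC}=\cO\big(n^{-1/6}\sqrt{\ln n}\big).
\]
On them, with probability tending to one, Algorithm~\ref{alg:pevi} with the parameters \eqref{eq:tuning}--\eqref{eq:N} has $\CC=0$ and $\subopt(\hat\pi,x)=1/2$.
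\end{proposition}

The failure is caused by the weights. On well-explored data they can be dispensed with, along with the bonus and the knowledge of $\zeta$.

\begin{proposition}\label{pr:plain}
Run Algorithm~\ref{alg:pevi} with $w_i^h=1$ and $b^h=0$, so that $\cB^h=\{0\}$. Let Assumption~\ref{as:complete} hold, let $N\ge2$ satisfy the inequality in \eqref{eq:N} with $\gamma=1$, and let $L=\ln(HN/\delta)$. With probability at least $1-\delta$, if the data satisfy Assumption~\ref{as:explored}, then for every $x$,
\[
\subopt(\hat\pi,x)\le20H\sqrt{\frac{L}{nC}}+\frac{8\zeta}{nC}.
\]
\end{proposition}
Both propositions are proved in Appendix~\ref{s:adaptive}.

\section{Conclusion}
The guarantee for CR-PEVI rests on one regression inequality and a two-sided estimate of the weights. The upper estimate controls the corruption, and the lower estimate controls the coverage coefficient. One question left open is whether a different weighting rule attains the single-policy bound on arbitrary adaptive data without a cover of the uncertainty functions.

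\appendix
\section{Proof of Theorem~\ref{th:main}}\label{s:main}
Throughout, $e^h=\hf^h-\cT^hf_n^{h+1}$. By Assumption~\ref{as:complete}, this is a difference of two members of $\cF^h$.

\subsection{Step I: Telescoping the Suboptimality}
\begin{lemma}[Pessimism]\label{lm:pessimism}
If $\rho_{w^h}(e^h)\le\beta^h$ for all $h$, then $\subopt(\hat\pi,x)\le2\sum_h\beta^h\,\E_{\pi_*}b^h(z^h)$.
\end{lemma}
\begin{proof}
Both $\hf^h$ and $\cT^hf_n^{h+1}$ lie in $\hcF^h$, so $|e^h|\le\beta^hb^h$. Since $\cT^hf_n^{h+1}\ge0$, it follows that
\[
-2\beta^hb^h\le f_n^h-\cT^hf_n^{h+1}\le0\quad\text{on }\cX\times\cA .
\]
For every policy $\pi$ we have $\E_\pi(\cT^hf_n^{h+1})(z^h)=\E_\pi[r^h+f_n^{h+1}(x^{h+1})]$, and therefore
\begin{equation}\label{eq:telescope}
f_n^1(x)-V_\pi^1(x)=\sum_{h=1}^H\E_\pi\big[f_n^h(x^h)-(\cT^hf_n^{h+1})(z^h)\big].
\end{equation}
Here $f_n^h(x^h)\ge f_n^h(z^h)$, with equality under $\hat\pi$. So \eqref{eq:telescope} is at most $0$ for $\hat\pi$ and at least $-2\sum_h\beta^h\E_{\pi_*}b^h(z^h)$ for $\pi_*$. Subtracting gives the claim.
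\end{proof}

\subsection{Step II: The Confidence Radius}
We use Hoeffding's lemma \citep{hoeffding1963}: a centered random variable $\epsilon$ with values in an interval of length $2$ satisfies $\E\exp(s\epsilon)\le\exp(s^2/2)$ for all real $s$. All that we need of $\gamma$ is
\begin{equation}\label{eq:gamma}
\gamma\le1,\qquad\gamma\beta^h\le1\ \text{ for all }h,\qquad\gamma\le\alpha .
\end{equation}
The first two hold because $\beta^h\ge10\sqrt\lambda\ge1$. For the third, take $h$ with $\zeta^h\ge\zeta/H$ and use $\beta^h\sqrt\lambda\ge10\ln2\ge1$ to get $\gamma\le1/(\beta^h\zeta^h)\le H\sqrt\lambda/\zeta$.

\begin{lemma}[Regression Inequality]\label{lm:regression}
With probability at least $1-\delta$, for all $h\in[H]$,
\[
\sum_{i=1}^nw_i^h\,e^h(z_i^h)^2\le96L+4\zeta^h\max_iw_i^h|e^h(z_i^h)| .
\]
\end{lemma}
\begin{proof}
Fix $h$ and omit it where possible. For $v\in[0,1]^n$, $f\in\cF^h$ and $g\in\cV^{h+1}$, put
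\[
d_i=(f-\cT g)(z_i),\qquad\epsilon_i=r_i+g(x_i^{h+1})-(\cT_ig)(z_i),\qquad Z(v,f,g)=\sum_{i=1}^nv_i(4d_i\epsilon_i-d_i^2).
\]

\emph{Optimality.} Take $f=\hf$ and $g=f_n^{h+1}$, so that $d_i=e(z_i)$. The $i$th regression target is $(\cT g)(z_i)+\epsilon_i+\xi_i$, where $\xi_i=(\cT_ig-\cT g)(z_i)$ and $\sum_i|\xi_i|\le\zeta^h$. The loss of $\hf$ is at most that of $\cT g\in\cF^h$, which says that $\sum_iw_id_i^2\le2\sum_iw_id_i(\epsilon_i+\xi_i)$. Double this inequality and subtract $\sum_iw_id_i^2$ from both sides:
\[
\sum_iw_id_i^2\le Z(w,\hf,f_n^{h+1})+4\zeta^h\max_iw_i|d_i| .
\]
It remains to show that $Z(w,\hf,f_n^{h+1})\le96L$ with probability at least $1-\delta/H$.

\emph{One triple.} Let $f,g$ be fixed and let $v$ be predictable. Given $\cG_{i-1}$, the noise $\epsilon_i$ is centered and lies in an interval of length $2$. Hoeffding's lemma with $s=v_id_i/2$ gives
\[
\E\big[\exp\big(v_i(4d_i\epsilon_i-d_i^2)/8\big)\,\big|\,\cG_{i-1}\big]\le\exp\big((v_i^2-v_i)d_i^2/8\big)\le1 .
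\]
Hence $\E\exp(Z/8)\le1$, and Markov's inequality gives $\Pb(Z>16L)\le\exp(-2L)\le\delta/(HN^2)$.

\emph{Rounding.} By \eqref{eq:V}, \eqref{eq:N} and \eqref{eq:gamma}, there are at most $N$ fixed pairs $(f,g)\in\cF^h\times\cV^{h+1}$, one of which satisfies $\|f-\hf\|_\infty\le1/n$ and $\|g-f_n^{h+1}\|_\infty\le2/n$. There are also at most $N$ predictable sequences $v$, one of which satisfies $\max_i|v_i-w_i|\le1/n$. In case (a) of Assumption~\ref{as:weights}, take $v=w$. In case (b), take $v_i=\min(1,\alpha/u(z_i))$ with $u$ in a $\gamma/n$-cover of $\cU^h$, and note that $t\mapsto\min(1,\alpha/t)$ is $1/\alpha$-Lipschitz.

With probability at least $1-\delta/H$, all the resulting triples have $Z\le16L$. Passing from $(w,\hf,f_n^{h+1})$ to its approximating triple moves $v_i,d_i,\epsilon_i$ by at most $1/n,\,3/n,\,4/n$. On $[0,1]\times[-1,1]\times[-2,2]$, the partial derivatives of $v(4d\epsilon-d^2)$ in $v,d,\epsilon$ are at most $9,10,4$ in absolute value. So $Z$ moves by at most $9+30+16=55$. Finally, $55\le80L$ because $L\ge\ln2$.
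\end{proof}

\begin{lemma}[Confidence Radius]\label{lm:radius}
On the event of Lemma~\ref{lm:regression}, $\rho_{w^h}(e^h)\le\beta^h$ for all $h$.
\end{lemma}
\begin{proof}
Let $R=\rho_w(e)$. By Lemma~\ref{lm:weights}, $w_i|e(z_i)|\le w_iD_{\cF,w}(z_i)R\le\sqrt2\alpha R$. Since $\lambda\le L$, Lemma~\ref{lm:regression} gives $R^2\le97L+6\alpha\zeta^hR$. Thus $R\le\sqrt{97L}+6\alpha\zeta^h\le\beta^h$.
\end{proof}

\subsection{Step III: From the Bonus to the Coverage Coefficient}
\begin{proof}[Proof of Theorem~\ref{th:main}]
For $t\ge0$ we have $t=\max\big(\sqrt{\varphi(t)},\,\varphi(t)/\alpha\big)$. Jensen's inequality therefore gives
\[
\E_{\pi_*}b^h(z^h)\le\sqrt{\CC/n}+\CC/(\alpha n).
\]
Also $\sum_h\beta^h=c_\beta H(\sqrt\lambda+\sqrt L)\le2c_\beta H\sqrt L$. By Lemmas~\ref{lm:pessimism}--\ref{lm:radius}, with probability at least $1-\delta$,
\[
\subopt(\hat\pi,x)\le4c_\beta H\sqrt L\bigg(\sqrt{\frac{\CC}{n}}+\frac{\zeta\,\CC}{H\sqrt\lambda\,n}\bigg).
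\]
This is the first bound, since $\iota=4c_\beta\sqrt{L/\lambda}$. Lemma~\ref{lm:coverage} gives the second.
\end{proof}

\begin{remark}[Unbounded Noise]\label{rm:subg}
Suppose only that $\epsilon_i$ is conditionally $1$-sub-Gaussian for each fixed $g:\cX\to[0,1]$. Let $\eta_i$ be the value of $|\epsilon_i|$ for $g=0$, and let $\bar\eta=\sum_i\eta_i/n$. Then $|\epsilon_i|\le1+\eta_i$ for all $g$, so the rounding cost $55$ becomes $39+16\bar\eta$. By convexity $\E\exp(\bar\eta)\le2\exp(1/2)<4$, so $\bar\eta\le\ln(4H/\delta)\le2L$ with probability at least $1-\delta/H$. The constant $96$ becomes $105$, and Theorem~\ref{th:main} holds for $c_\beta\ge11$ with probability at least $1-2\delta$.
\end{remark}

\section{Proofs of Auxiliary Results}\label{s:aux}
\subsection{Proof of Lemma~\ref{lm:weights}}\label{ss:weights}
\begin{proof}
Let $\kappa\ge1$. If $v\le v'\le\kappa v$, then $\rho_v\le\rho_{v'}\le\sqrt\kappa\,\rho_v$. Therefore
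\begin{equation}\label{eq:contract}
v\le v'\le\kappa v\quad\Longrightarrow\quad\Phi(v)\le\Phi(v')\le\sqrt\kappa\,\Phi(v).
\end{equation}
Since $D_{\cF,w}\le1/\sqrt\lambda$, we have $w^{(1)}\le w^{(0)}\le\kappa_0w^{(1)}$ with $\kappa_0=\max(1,1/(\alpha\sqrt\lambda))$. Iterating \eqref{eq:contract} gives $w^{(t+1)}\le w^{(t)}\le\kappa_0^{2^{-t}}w^{(t+1)}$, so the algorithm stops. When it does, $w^{(t)}\le w^{(t-1)}\le2w^{(t)}$, and one more application of \eqref{eq:contract} proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lm:coverage}}\label{ss:coverage}
\begin{proof}
Fix $h$, and let $U=\sup_zD_{\cF,w}(z)<\infty$ and $\theta=\min(1,\alpha/U)$. By Lemma~\ref{lm:weights}, every weight is at least $\theta$. Assumption~\ref{as:explored} then gives $\rho_w(f-f')^2\ge\theta nC\|f-f'\|_\infty^2$ for all $f,f'\in\cF$, so $U^2\le1/(\theta nC)$. As $b^h\le U$ and $\varphi$ is increasing,
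\[
\varphi(b^h)\le\varphi(U)=\theta U^2\le1/(nC).\qedhere
\]
\end{proof}

\section{Results for Adaptive Data}\label{s:adaptive}
\subsection{Proof of Proposition~\ref{pr:counter}}
The collector will raise the weights of exactly those samples whose noise was positive in total.

\begin{proof}
\emph{The instance.} Let $k$ be a large integer, $m=k^2$ and $\tau=1/(20\sqrt k)$. There is one state, and the actions are $a_0$, $a_\circ$, and $a_j,a_j'$ for $j\in[m]$. The reward is $0$ at $a_0$, Bernoulli$(1/2)$ at $a_1,\dots,a_m$, and exactly $1/2$ elsewhere. The class $\cF^1$ consists of the mean reward $f_*$ and the functions
\[
f_0=f_*+\mathbf 1_{\{a_0\}}+\tau\mathbf 1_{\{a_1,\dots,a_m\}},\qquad f_j=f_*+\tfrac12\mathbf 1_{\{a_j,a_j'\}}\quad(j\in[m]).
\]
Assumption~\ref{as:complete} holds, and we take $N=m+2$.

The collector plays each of $a_1,\dots,a_m$ exactly $k$ times. Let $E_j$ be the total reward at $a_j$ minus $k/2$. For each $j$, the collector then plays $7k$ more rounds, using $a_j'$ if $E_j>0$ and $a_\circ$ otherwise. Thus $n=8k^3$. Nothing is corrupted, so Definition~\ref{df:corruption} holds with $\zeta=\sqrt{8k\lambda}$, which gives $\alpha=1/\sqrt{8k}$.

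For $f\ne f_0$ and large $k$, we have $\|f_0-f\|_\infty=1$ and
\begin{equation}\label{eq:far}
\sum_i(f_0-f)(z_i)^2\ge(m-1)k\tau^2=(m-1)/400\ge16k .
\end{equation}
Every other pair of distinct functions has sup-distance $1/2$ and sum of squares at least $k/4$. So Assumption~\ref{as:explored} holds with $nC=k$, and $\sqrt{\ln N/(nC)}+\zeta/(nC)=\cO(\sqrt{\ln k/k})$, as claimed.

\emph{The weights.} Call the samples at $a_j$ and $a_j'$ block $j$, and let $S_j\le8k$ be their total weight. Suppose that all weights are at least $1/8$ and that blocks with $E_j>0$ have all weights equal to $1$. This is true initially. By \eqref{eq:far}, $\rho_w(f_0-f)^2\ge\lambda+2k\ge\lambda+S_j/4$ for $f\ne f_0$. Hence the pair $(f_j,f_*)$ attains the supremum that defines the uncertainty on block $j$, and that uncertainty equals $(4\lambda+S_j)^{-1/2}$. The next weight of each sample in block $j$ is therefore
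\[
\omega_j=\min\Big(1,\sqrt{(4\lambda+S_j)/(8k)}\Big).
\]
If $E_j>0$, then $S_j=8k$ and $\omega_j=1$. Otherwise $k/8\le S_j\le k$, so $1/8\le\omega_j\le1/2$ once $4\lambda\le k$. Samples at $a_\circ$ have zero uncertainty and keep weight $1$. By induction, the output of Algorithm~\ref{alg:wi} has this form.

\emph{The fit.} For the output weights, $\omega_jE_j\ge Y_j:=(3E_j+|E_j|)/4$. The $Y_j$ are independent, with $\E Y_j^2\le k/4$. By the central limit theorem, $\E Y_j=\E|E_j|/4\ge\sqrt k/16$ for large $k$. Chebyshev's inequality gives $\sum_j\omega_jE_j\ge m\sqrt k/20$ with probability at least $1-1600/m$. On this event, the weighted loss of $f_0$ minus that of $f_*$ is
\[
\sum_j\omega_j(k\tau^2-2\tau E_j)\le\frac m{400}-\frac m{200}<-k .
\]
The same difference for $f_j$ is at least $\omega_j(k/4-E_j)\ge-k$. Hence $\hf^1=f_0$.

Finally, $(\beta^1)^2=\cO(\ln k)$, whereas $\rho_w(f_0-f)^2\ge2k$ for $f\ne f_0$. So $\hcF^1=\{f_0\}$, $b^1=0$ and $\CC=0$. The policy picks the maximizer $a_0$ of $f_0$, whose suboptimality is $1/2$.
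\end{proof}

\subsection{Proof of Proposition~\ref{pr:plain}}
\begin{proof}
Constant weights are predictable, and the covers have radius $1/n$, so the proof of Lemma~\ref{lm:regression} applies unchanged. With Assumption~\ref{as:explored} it gives $nC\|e^h\|_\infty^2\le96L+4\zeta^h\|e^h\|_\infty$, and hence
\[
\|e^h\|_\infty\le10\sqrt{L/(nC)}+4\zeta^h/(nC).
\]
Now $f_n^h-\cT^hf_n^{h+1}=e^h$. So \eqref{eq:telescope} is at most $\sum_h\|e^h\|_\infty$ for $\hat\pi$ and at least $-\sum_h\|e^h\|_\infty$ for $\pi_*$. Subtracting gives $\subopt(\hat\pi,x)\le2\sum_h\|e^h\|_\infty$, and the claim follows.
\end{proof}

\end{document}
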